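# The CLT for empirical covariances in the nuclear norm of C(K) and of type 2 spaces – Application to subgaussian random functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to universal constants, the expected nuclear norm error of the empirical covariance of a continuous Gaussian random function on a compact metric space $K$. For random functions that are subgaussian and pregaussian, the trace class CLT holds in each $L^2(\mu)$ if and only if the supremum over $\mu$ of the trace norm errors has expectation $O(n^{-1/2})$. For these functions we also give a necessary and sufficient condition for the CLT in the nuclear norm of $C(K)$. In a Banach space of type 2, under the same assumptions, the nuclear CLT holds if and only if it holds for every Hilbertian image of the data. This is false in $\ell^p$ for $1<p<2$.

**Key words:** Nuclear norm; Central limit theorem; Covariance operators; Random functions; Grothendieck's theorem

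## 1 About the choice of a Hilbert space

Let $X_1,\dots,X_n$ be independent copies of a centered random continuous function $X$ on a compact metric space $K$. Set
$$\Gamma(s,t)=\mathbb E X(s)X(t),\qquad \Gamma_n(s,t)=\frac1n\sum_{i=1}^nX_i(s)X_i(t),\qquad S_n=\sqrt n\,(\Gamma_n-\Gamma).$$
The usual practice is to pick a probability measure $\mu$ on $K$ and to regard these kernels as operators on $L^2(\mu)$. Let $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\dots$ be the eigenvalues of $\Gamma$ and $\|\cdot\|_{1,\mu}$ the trace norm. Dauxois, Pousse and Romain (1982) proved the CLT for $S_n$ in Hilbert–Schmidt norm. Mas (2006) argued that the trace norm is the right one for covariances. He obtained the CLT in that norm when $\sum_j\sqrt{\lambda_j(\mu)}<\infty$ and the principal scores have bounded kurtosis.

The measure $\mu$, however, is not part of the curves. It stands for a grid or a weight, and these are often selected after looking at the data. Hence the question: **if the trace class CLT holds in each $L^2(\mu)$, does the rate $n^{-1/2}$ survive when $\mu$ is chosen in the worst possible way, given the sample?** By Grothendieck's theorem, $\sup_\mu\|\cdot\|_{1,\mu}$ is equivalent to the nuclear norm built on $C(K)$ itself. So we are also asking what becomes of Mas's problem in the Banach space where the curves live.

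For Gaussian $X$ we prove that, with universal constants,
$$\mathbb E\sup_\mu\|S_n\|_{1,\mu}\ \asymp\ \sup_\mu\mathbb E\|S_n\|_{1,\mu}+\mathbb E\sup_{s,t}|S_n(s,t)|, \tag{1}$$
and that the first term on the right may be replaced by $\sup_\mu\sum_j\sqrt{j\wedge n}\,\lambda_j(\mu)$. Thus the freedom to choose $\mu$ afterwards costs no more than the largest pointwise error. The resulting explicit upper bound holds for all subgaussian and pregaussian $X$, and for these the answer to the question is yes. For the same class, the nuclear CLT holds exactly when $\sum_j\sqrt j\,\lambda_j(\mu)$ converges uniformly in $\mu$. We prove parallel results in spaces of type 2, which include the $L^p$ and Sobolev spaces with $2\le p<\infty$. Examples show that some restriction on the space is needed.

The closest earlier works are the following. In a single Hilbert space, the CLT reduces by cotype 2 to the description of Gaussian trace class series given by Lust-Piquard and Pisier (1991), and we do not regard that case as new. Pisier (1990) extended their description to projective tensor products of type 2 spaces with the analytic UMD property, a class which excludes infinite dimensional $C(K)$. His criterion concerns Gaussian and Rademacher series, and is an infimum over decompositions. Our decomposition (10) has the same shape as his. In Banach spaces, explicit two-sided estimates are known for the much smaller operator norm: see Chevet (1978) for Gaussian tensors and Koltchinskii and Lounici (2017) for empirical covariances. Theorem 3 is the nuclear counterpart of the latter result. Its proof rests on one orthogonal expansion of $X$ which serves all the measures $\mu$ at once.

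## 2 Nuclear tensors and subgaussian vectors

Let $B$ be a real separable Banach space. We denote by $\mathcal N=B\hat\otimes B$ its projective tensor square, with the nuclear norm
$$\|A\|_\wedge=\inf\Big\{\sum_i\|y_i\|\,\|y_i'\|:\ A=\sum_iy_i\otimes y_i'\Big\}.$$
Its dual is the space of bounded bilinear forms on $B$. For a Hilbert space, whose norm is always written $|\cdot|$, we recover the trace class and its norm $\|\cdot\|_1$. The norm $\|A\|_{op}$ of $A$ as an operator from $B^*$ to $B$ is at most $\|A\|_\wedge$. When $B=C(K)$, it is the supremum norm of the kernel.

For a bounded operator $T$ from $B$ to a Hilbert space, put $\|A\|_{1,T}=\|(T\otimes T)A\|_1$. We work in one of two cases.

**(C)** $B=C(K)$, and $\mathcal T$ is the family of canonical maps $C(K)\to L^2(\mu)$, where $\mu$ is a probability measure.

**(T)** $B$ has type 2, and $\mathcal T$ is the family of all contractions from $B$ to separable Hilbert spaces.

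In both cases the quadratic forms $|T\cdot|^2$, $T\in\mathcal T$, are stable under countable convex combinations. Moreover every bilinear form $\beta$ of norm one satisfies $|\beta(x,y)|\le C|Tx||Ty|$ for some $T\in\mathcal T$. This is Grothendieck's theorem in case (C) and Kwapień's factorization theorem in case (T); see Pisier (1986). By duality,
$$\sup_{T\in\mathcal T}\|A\|_{1,T}\le\|A\|_\wedge\le C\sup_{T\in\mathcal T}\|A\|_{1,T}. \tag{2}$$

Let $X\ne0$ be a centered random vector in $B$. Our assumption is that of Koltchinskii and Lounici (2017).

$\mathcal S$: *There is a centered Gaussian vector $Z$ in $B$ with the same covariance as $X$, and $\|f(X)\|_{\psi_2}\le L\|f(X)\|_2$ for all $f\in B^*$.*

Here $\psi_2(x)=e^{x^2}-1$. Every Gaussian $X$ satisfies $\mathcal S$ with an absolute $L$. Unless stated otherwise, the constants $c,C>0$ depend only on $L$ and, in case (T), on $B$.

If $\xi$ is a function of $X$, we write $\xi^{(i)}$ for its value at $X_i$, and $\nu_n(\xi)=n^{-1/2}\sum_{i\le n}(\xi^{(i)}-\mathbb E\xi)$. Thus $S_n=\nu_n(X\otimes X)$.

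Let $\mathcal X$ be the closure in $L^2$ of $\{f(X):f\in B^*\}$. The $\psi_2$ bound extends to $\mathcal X$, and $f(X)\mapsto f(Z)$ extends to an isometry $h\mapsto\tilde h$. We call *component* any finite sum $V=\alpha X+\sum_jh_jv_j$ with $\alpha\in\mathbb R$, $h_j\in\mathcal X$ and $v_j\in B$. It satisfies $\mathcal S$ with the same $L$ and with the Gaussian vector $\tilde V=\alpha Z+\sum_j\tilde h_jv_j$. Set
$$w(V)^2=\mathbb E\|\tilde V\|^2,\qquad w=w(X),\qquad \sigma^2=\sup_{\|f\|\le1}\mathbb Ef(X)^2\le w^2 .$$
If $P$ is the orthogonal projection on the span of a finite orthonormal family $(h_j)$ in $\mathcal X$, put $X^P=\sum_jh_j\,\mathbb E[h_jX]$. Then $f(X^P)=Pf(X)$ for all $f \in B^*$. The Gaussian vectors attached to $X^P$ and $X-X^P$ are independent, so $w(X-X^P)\le w$. By martingale convergence, $w(X-X^{P})\to0$ as $P$ increases to the identity.

We use Theorem 1.4 of Liaw, Mehrabian, Plan and Vershynin (2017) in the following form. Let $F\subset\mathcal X$ satisfy $\sup_F\|h\|_2\le\rho$ and $\mathbb E\sup_F|\tilde h|\le\ell$. For $u\ge1$, with probability at least $1-e^{-u^2}$,
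$$\sup_{h\in F}\Big|\Big(\sum_{i\le n}(h^{(i)})^2\Big)^{1/2}-\sqrt n\,\|h\|_2\Big|\le C(\ell+u\rho). \tag{3}$$
Their finite dimensional statement extends to countable $F$ by monotone convergence, and all our suprema reduce to countable ones.

Two consequences will be needed. First, taking $n=1$ gives, for every component $V$,
$$\mathbb E\|V\|^4\le Cw(V)^4. \tag{4}$$
Second, let $1\le d\le2n$, and let $F$ and $F'$ both satisfy the above bounds with $\rho=1$ and $\ell=2\sqrt d$. Then
$$\mathbb P\Big(\sup_{h\in F,\,h'\in F'}|\nu_n(hh')|>Cu\sqrt d\Big)\le e^{-ud},\qquad u\ge1. \tag{5}$$
Indeed, apply (3), with $\sqrt{ud}$ in place of $u$, to the variables $(h\pm h')/2$. Their squares have $|\nu_n|\le C(\sqrt{ud}+ud/\sqrt n)$, and $hh'$ is the difference of these squares.

Finally we recall two facts from Ledoux and Talagrand (1991, Section 10.1). If $\nu_n(\xi)$ converges in law in a separable Banach space, then $\|\nu_n(\xi)\|$ is uniformly integrable. Conversely, $\nu_n(\xi)$ converges in law if $\sup_n\mathbb E\|\nu_n(\xi-\xi')\|$ can be made arbitrarily small with $\xi'$ finite dimensional and square integrable. The limit is then centered Gaussian with the covariance of $\xi$, and we say that the CLT holds.

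## 3 Main results

In Sections 3.1 and 3.2 we assume $\mathcal S$, and we are in case (C) or (T). Let $\lambda_j(T)$ be the eigenvalues of the covariance of $TX$, in decreasing order. For $1\le n\le\infty$ set
$$\tau_m(T)=\sum_{j>m}\lambda_j(T),\qquad \Lambda_n=\sup_{T\in\mathcal T}\sum_{j\ge1}\sqrt{j\wedge n}\,\lambda_j(T).$$
Exchanging the sums shows that, for $2^m\le n$,
$$\frac1{\sqrt2}\sum_{j>2^m}\sqrt{j\wedge n}\,\lambda_j(T)\le\sum_{k\ge m,\ 2^k\le n}2^{k/2}\tau_{2^k}(T)\le4\sum_{j>2^m}\sqrt{j\wedge n}\,\lambda_j(T). \tag{6}$$

### 3.1 The error for a fixed sample size

Each $T$ has its own principal components. The first lemma replaces them by a single system. The link between approximation by subspaces and tails of eigenvalues goes back to Ismagilov (1968). The convex relaxation of projections is a familiar device; see Varadarajan et al. (2007).

**Lemma 1** *Let $(c_k)_{k\ge0}$ be nonnegative numbers. There are orthogonal projections $P_0\le P_1\le\dots$ on $\mathcal X$, with $\operatorname{rank}P_k\le2^{k+2}$, such that*
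$$\sup_{T\in\mathcal T}\sum_kc_k\,\mathbb E|T(X-X^{P_k})|^2\le2\sup_{T\in\mathcal T}\sum_kc_k\,\tau_{2^k}(T).$$

**Proof.** Call $\Sigma$ the supremum on the right; we may assume it is finite. Define $J:\mathcal X\to B$ by $Jh=\mathbb E[hX]$, and let $Q_T=(TJ)^*TJ$. The covariance of $TX$ is $TJ(TJ)^*$, so it has the same nonzero eigenvalues as $Q_T$. Also
$$\mathbb E|T(X-X^P)|^2=\operatorname{tr}Q_T(I-P).$$
Since $\langle Q_Th,h\rangle=|TJh|^2$, the set $\mathcal Q=\{Q_T:T\in\mathcal T\}$ is convex.

Let $\mathcal A$ be the set of sequences $(A_k)$ of operators on $\mathcal X$ with $0\le A_k\le I$ and $\operatorname{tr}A_k\le2^k$. It is convex, and compact for the product of the weak operator topologies. The function
$$\phi_N(A,Q)=\sum_{k\le N}c_k\operatorname{tr}Q(I-A_k)$$
is affine in each variable, and continuous in $A$ because $Q$ is trace class. Moreover $\min_A\phi_N(A,Q_T)=\sum_{k\le N}c_k\tau_{2^k}(T)\le\Sigma$.

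By the minimax theorem of Fan (1953), which requires compactness in one variable only, the closed set $\{A:\sup_{\mathcal Q}\phi_N(A,\cdot)\le\Sigma\}$ is nonempty. These sets decrease with $N$. Take $A$ in their intersection.

The spectral projection $\Pi_k$ of $A_k$ for the interval $(1/2,1]$ has rank at most $2^{k+1}$, and $I-\Pi_k\le2(I-A_k)$. It remains to let $P_k$ be the projection on the sum of the ranges of $\Pi_0,\dots,\Pi_k$. ■

**Lemma 2** *For every bounded operator $T$ from $B$ to a Hilbert space,*
$$\mathbb E\|S_n\|_{1,T}\ge c\sum_{j\ge2}\sqrt{j\wedge n}\,\lambda_j(T).$$
*If $X$ is Gaussian, the sum may start at $j=1$.*

**Proof.** Write $\lambda_j=\lambda_j(T)$. Let $\eta_j\in\mathcal X$ be the standardized principal scores of $TX$. For $d=2,4,8,\dots$ such that $\lambda_{2d-2}>0$, let $\Xi_d$ be the $d\times d$ matrix $(\nu_n(\eta_i\eta_j))$ indexed by $d-1\le i,j\le2d-2$. These blocks of indices are disjoint, and restriction to diagonal blocks decreases the trace norm. Hence
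$$\|S_n\|_{1,T}\ge\sum_d\lambda_{2d-2}\|\Xi_d\|_1 .$$

If $d>2n$, then $-\sqrt n$ is an eigenvalue of $\Xi_d$ with multiplicity at least $d/2$. If $d\le2n$, then (5) gives $\mathbb E\|\Xi_d\|_{op}^3\le Cd^{3/2}$, so $\mathbb E\operatorname{tr}|\Xi_d|^3\le Cd^{5/2}$. Summing over the block, we also have
$$\mathbb E\operatorname{tr}\Xi_d^2=\mathbb E\Big(\sum_j\eta_j^2\Big)^2-d\ge d^2/2,$$
while $(\mathbb E\operatorname{tr}\Xi_d^2)^2\le\mathbb E\|\Xi_d\|_1\,\mathbb E\operatorname{tr}|\Xi_d|^3$ by Cauchy–Schwarz. In both cases $\mathbb E\|\Xi_d\|_1\ge c\,d\sqrt{d\wedge n}$.

The indices $2d-2\le j\le4d-3$ contribute at most $4d\sqrt{d\wedge n}\,\lambda_{2d-2}$ to the sum in the statement, and these ranges cover all $j\ge2$. This proves the first claim. For the second, use $\|S_n\|_{1,T}\ge\lambda_1|\nu_n(\eta_1^2)|$ and $\mathbb E|\nu_n(\eta_1^2)|\ge c$. ■

**Theorem 3** *Assume $\mathcal S$, in case (C) or (T). For every $n\ge1$,*
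$$\mathbb E\|S_n\|_\wedge\le C\Big(\Lambda_n+\sigma w+\frac{w^2}{\sqrt n}\Big). \tag{7}$$
*In case (T) the last two terms may be dropped. If $X$ is Gaussian, the reverse inequality holds with another constant, and*
$$\mathbb E\|S_n\|_\wedge\asymp\sup_{T\in\mathcal T}\mathbb E\|S_n\|_{1,T}+\mathbb E\|S_n\|_{op}. \tag{8}$$

**Proof.** For Gaussian $X$, Theorem 4 of Koltchinskii and Lounici (2017) gives $\mathbb E\|S_n\|_{op}\asymp\sigma w+w^2/\sqrt n$. With Lemma 2, this shows that the right side of (8) dominates that of (7), up to a constant. It is also at most $2\mathbb E\|S_n\|_\wedge$. So only the upper bounds remain to be proved.

*Step 1: a decomposition.* Let $b=\lfloor\log_2n\rfloor$. Apply Lemma 1 with $c_k=2^{k/2}$ for $k\le b$ and $c_k=0$ otherwise, and put $Y_k=X-X^{P_k}$. By (6),
$$\sup_T\sum_{k\le b}2^{k/2}\,\mathbb E|TY_k|^2\le8\Lambda_n .$$
In particular $\sqrt n\sup_T\mathbb E|TY_b|^2\le C\Lambda_n$.

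Fix an integer $0\le a\le b$, to be chosen later. Discard the projections of index less than $a$, and reset $P_{a-1}=0$ and $Y_{a-1}=X$. Since $\Lambda_1=\sup_T\mathbb E|TX|^2$,
$$\sup_T\sum_{k=a-1}^b2^{k/2}\,\mathbb E|TY_k|^2\le8\Theta,\qquad\text{where }\Theta=\Lambda_n+2^{a/2}\Lambda_1. \tag{9}$$
For $a\le k\le b$, let $(h_j)_{j\in I_k}$ be an orthonormal basis of the range of $P_k-P_{k-1}$, so that $\#I_k\le2^{k+2}$. Put $x_j=\mathbb E[h_jX]$ and
$$D_k=Y_{k-1}-Y_k=\sum_{j\in I_k}h_jx_j,\qquad W_k=\tfrac12(Y_{k-1}+Y_k).$$
The vectors $D_a,\dots,D_b,Y_b$ are uncorrelated. Hence both $\mathbb E|TW_k|^2$ and $\mathbb E|TD_k|^2=\sum_{I_k}|Tx_j|^2$ are at most $\mathbb E|TY_{k-1}|^2$. Note also that $w(W_k)\le w$.

Summing the identities $Y_{k-1}\otimes Y_{k-1}-Y_k\otimes Y_k=D_k\otimes W_k+W_k\otimes D_k$, we get
$$S_n=\nu_n(Y_b\otimes Y_b)+\sum_{k=a}^b\sum_{j\in I_k}(x_j\otimes z_j+z_j\otimes x_j),\qquad z_j=\nu_n(h_jW_k). \tag{10}$$
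Define
$$R=\sup_T\Big(\frac1{\sqrt n}\sum_{i\le n}|TY_b^{(i)}|^2+\sqrt n\,\mathbb E|TY_b|^2\Big),\qquad U=\sup_T\sum_{k=a}^b2^{-k/2}\sum_{j\in I_k}|Tz_j|^2 .$$
By (10), $\|S_n\|_{1,T}\le R+2\sum_j|Tx_j||Tz_j|$. Cauchy–Schwarz with weights $2^{k/2}$, followed by (9) and (2), gives
$$\mathbb E\|S_n\|_\wedge\le C\big(\mathbb ER+\sqrt{\Theta\,\mathbb EU}\big). \tag{11}$$

*Step 2: case (C).* Here $\Lambda_1=\sigma^2$, and the suprema defining $R$ and $U$ may be restricted to Dirac masses. By (3), every component $V$ satisfies
$$\mathbb E\sup_t\sum_{i\le n}V^{(i)}(t)^2\le C\Big(n\sup_t\mathbb EV(t)^2+w(V)^2\Big). \tag{12}$$

Let $r=w^2/\sigma^2\ge1$. Suppose first that $n\le r$. We have $\|S_n\|_{1,\mu}\le n^{-1/2}\sup_t\sum_iX_i(t)^2+\sqrt n\sigma^2$. So (2) and (12) give $\mathbb E\|S_n\|_\wedge\le Cw^2/\sqrt n$, as required.

Suppose now that $n>r$, and take $a=\lfloor\log_2r\rfloor$. Then $\Theta\le\Lambda_n+\sigma w$ and $2^{-a/2}w^2\le\sqrt2\,\sigma w$. By (12) applied to $Y_b$,
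$$\mathbb ER\le C(\Lambda_n+w^2/\sqrt n).$$
To bound $U$, set $\delta_k(t)=\max(\|W_k(t)\|_2,\,2^{-k/2}w)$. Let $F_k$ be the unit ball of the span of $(h_j)_{j\in I_k}$, and let $F_k'=\{W_k(t)/\delta_k(t):t\in K\}$. These sets satisfy the hypotheses of (5) with $d=2^k\le n$. Therefore
$$M=\max_{a\le k\le b}\ 2^{-k/2}\sup_{h\in F_k,\,h'\in F_k'}|\nu_n(hh')|$$
satisfies $\mathbb P(M>Cu)\le\sum_ke^{-u2^k}$ for $u\ge1$, and so $\mathbb EM^2\le C$. For all $t$ and $k$,
$$\sum_{j\in I_k}z_j(t)^2=\sup_{h\in F_k}\nu_n\big(hW_k(t)\big)^2\le M^2\,2^k\delta_k(t)^2 .$$
Using (9) for Dirac masses, we obtain
$$U\le M^2\sup_t\sum_{k=a}^b\Big(2^{k/2}\,\mathbb EW_k(t)^2+2^{-k/2}w^2\Big)\le CM^2(\Lambda_n+\sigma w).$$
Now (11) yields (7).

*Step 3: case (T).* Below, the letters $g$ denote independent standard Gaussian variables and the letters $\varepsilon$ independent signs, all independent of the sample. We first check that every component $V$ satisfies
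$$w(V)^2\le C\sup_T\mathbb E|TV|^2. \tag{13}$$
By (2), we may write $\mathbb E\,V\otimes V=\sum_iy_i\otimes y_i'$ with $\sum_i(\|y_i\|^2+\|y_i'\|^2)\le C\sup_T\mathbb E|TV|^2$. The covariance of $\tilde V$ is dominated by that of $\sum_i(g_iy_i+g_i'y_i')$. Anderson's inequality and type 2 then give (13).

Take $a=0$, so that $\Theta\le2\Lambda_n$. By (4) and (13), $\mathbb ER\le2\sqrt n\,\mathbb E\|Y_b\|^2\le C\Lambda_n$. Next,
$$\mathbb EU\le\mathbb E\Big\|\sum_k2^{-k/4}\sum_{j\in I_k}g_jz_j\Big\|^2\le C\,\mathbb E\Big\|\sum_k2^{-k/4}\Big(\sum_{j\in I_k}g_jh_j\Big)W_k\Big\|^2 .$$
The first inequality holds because each $T$ is a contraction. The second is the type 2 inequality $\mathbb E\|\nu_n(\xi)\|^2\le C\mathbb E\|\xi\|^2$, applied for fixed $(g_j)$.

Given $X$, the inner sums in the last expression are independent Gaussian variables with variances $\chi_k^2=\sum_{I_k}h_j^2$. A space of type 2 has finite cotype, so its Gaussian sums are dominated in $L^2$ by the corresponding Rademacher sums (Maurey and Pisier (1976)). With the contraction principle, this gives
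$$\mathbb EU\le C\,\mathbb E\big[N^2\|V_\varepsilon\|^2\big],\qquad N=\max_k2^{-k/2}\chi_k,\qquad V_\varepsilon=\sum_k\varepsilon_k2^{k/4}W_k .$$
By (3) with $n=1$, we have $\mathbb P(\chi_k>Cu2^{k/2})\le e^{-u^22^k}$ for $u\ge1$. Hence $\mathbb EN^4\le C$.

For fixed signs, $V_\varepsilon$ is a component of the form $\sum_{l=0}^b\alpha_lD_l+\alpha_{b+1}Y_b$ with $|\alpha_l|\le C2^{l/4}$. Its terms are uncorrelated, so (9) gives $\sup_T\mathbb E|TV_\varepsilon|^2\le C\Lambda_n$. By (4) and (13), $\mathbb E\|V_\varepsilon\|^4\le C\Lambda_n^2$. Cauchy–Schwarz now gives $\mathbb EU\le C\Lambda_n$, and (11) yields $\mathbb E\|S_n\|_\wedge\le C\Lambda_n$. ■

**Remark 4** In case (C), (8) is formula (1). It is special to covariances and fails for general Gaussian kernels. Consider a block diagonal kernel with $2^d$ blocks $g_iH_d$, where $H_d$ is a symmetric $d\times d$ Hadamard matrix. The left side of (1) is then of order $d$, and the right side is of order $\sqrt d$.

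### 3.2 The central limit theorem

**Theorem 5** *Assume $\mathcal S$, in case (C) or (T). The following are equivalent:*

*(a) for each $T\in\mathcal T$, the sequence $(T\otimes T)S_n$ satisfies the CLT in the trace class;*

*(b) $\Lambda_\infty<\infty$;*

*(c) $\sup_n\mathbb E\|S_n\|_\wedge<\infty$.*

*The following are also equivalent:*

*(d) $S_n$ satisfies the CLT in $\mathcal N$;*

*(e) $\sum_j\sqrt j\,\lambda_j(T)$ converges uniformly in $T\in\mathcal T$.*

*In case (T), all five statements are equivalent.*

**Proof.** (e)⇒(d). We may assume that $\mathcal X$ is infinite dimensional. Take an orthonormal basis $(h_j)$, and put $x_j=\mathbb E[h_jX]$, $X^m=\sum_{j\le m}h_jx_j$ and $Y^m=X-X^m$. For $p>m$,
$$X\otimes X=Y^m\otimes Y^m+X^m\otimes Y^p+Y^p\otimes X^m+\xi',$$
where $\xi'$ is finite dimensional and square integrable.

The covariance of $TY^m$ is dominated by that of $TX$. Hence, for every $q$, the quantity $\Lambda_\infty$ attached to $Y^m$ is at most
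$$\sqrt q\,w(Y^m)^2+\sup_T\sum_{j>q}\sqrt j\,\lambda_j(T).$$
It therefore tends to $0$ as $m\to\infty$. By Theorem 3, so does $\sup_n\mathbb E\|\nu_n(Y^m\otimes Y^m)\|_\wedge$.

Next apply (5) with $d=1$, $F=\{h_j\}$ and $F'=\{f(Y^p)/w(Y^p):\|f\|\le1\}$. It gives $\mathbb E\|\nu_n(h_jY^p)\|\le Cw(Y^p)$. So the two mixed terms contribute at most $Cw(Y^p)\sum_{j\le m}\|x_j\|$, uniformly in $n$. Choosing $m$ large and then $p$ large proves (d).

(d)⇒(e). Let $\epsilon>0$. By tightness and uniform integrability, there is a subspace $B_0\subset B$ of finite dimension $p$ such that $\mathbb E\operatorname{dist}(S_n,B_0\otimes B_0)\le\epsilon$ for all $n$. Given $T\in\mathcal T$, let $T'$ be $T$ followed by the orthogonal projection on $(TB_0)^\perp$. Then $\mathbb E\|S_n\|_{1,T'}\le\epsilon$, and $\lambda_j(T')\ge\lambda_{j+p}(T)$ by interlacing. Letting $n\to\infty$ in Lemma 2, we get $\sum_{j>2p+1}\sqrt j\,\lambda_j(T)\le C\epsilon$.

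(b)⇔(c). This follows from Theorem 3, Lemma 2 and the bound $\lambda_1(T)\le\sigma^2$.

(b)⇒(a). Apply (e)⇒(d) to the Hilbert-valued vector $TX$. Condition (e) holds for it, because $\lambda_j(T'T)\le\lambda_j(T)$ for every contraction $T'$.

(a)⇒(b). By Lemma 2, $\Phi(T)=\sum_j\sqrt j\,\lambda_j(T)$ is finite for each $T\in\mathcal T$. Suppose that $\Phi(T_i)\ge4^i$ for all $i\ge1$. Take $T\in\mathcal T$ with $|T\cdot|^2=\sum_i2^{-i}|T_i\cdot|^2$. In the notation of Lemma 1, $Q_T\ge2^{-i}Q_{T_i}$. So $\Phi(T)\ge2^i$ for all $i$, a contradiction.

Clearly (d) implies (a). It remains to prove (b)⇒(e) in case (T). Apply Lemma 1 with $c_k=2^{k/2}$ for all $k$, and define $Y_k$ and $D_k$ as above, with $Y_{-1}=X$. By (13),
$$\sup_m\mathbb E\Big\|\sum_{k\le m}2^{k/4}\tilde D_k\Big\|^2\le C\Lambda_\infty .$$
The $\tilde D_k$ are independent Gaussian vectors, and $B$ contains no copy of $c_0$. By the theorem of Hoffmann-Jørgensen and Kwapień (Ledoux and Talagrand (1991), Chapter 9), this bounded series converges almost surely, hence in $L^2$. Consequently
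$$\sup_T\sum_{k>m}2^{k/2}\,\mathbb E|TD_k|^2\longrightarrow0 .$$
Since $\mathbb E|TY_k|^2\to0$, we have $\tau_{2^{k+2}}(T)\le\mathbb E|TY_k|^2=\sum_{l>k}\mathbb E|TD_l|^2$. Thus $\sum_k2^{k/2}\tau_{2^k}(T)$ converges uniformly in $T$, which is (e) by (6). ■

In $C(K)$, both criteria can be read on the kernel, without any measure.

**Proposition 6** *Assume $\mathcal S$, in case (C). Then (b) holds if and only if there are $x_j\in C(K)$ such that*
$$\Gamma(s,t)=\sum_jx_j(s)x_j(t)\ \text{ for all } s,t,\qquad\text{and}\qquad\sum_j\sqrt j\,x_j^2\ \text{ is bounded on }K.$$
*Condition (e) holds if and only if the $x_j$ can be chosen so that the last series converges uniformly.*

**Proof.** Given such an expansion, $\tau_m(\mu)\le\sum_{j>m}\int x_j^2\,d\mu$. Hence
$$\sum_{k\ge m}2^{k/2}\tau_{2^k}(\mu)\le4\sup_t\sum_{j>2^m}\sqrt j\,x_j(t)^2,$$
and (6) gives both sufficiency statements.

Conversely, choose weights $\omega_k\ge1$ such that $\sup_\mu\sum_k\omega_k2^{k/2}\tau_{2^k}(\mu)<\infty$. Under (b) we take $\omega_k=1$. Under (e) we can let $\omega_k$ increase slowly to infinity. Apply Lemma 1 with $c_k=\omega_k2^{k/2}$.

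Enumerate successively orthonormal bases $(h_j)_{j\in I_k}$ of the ranges of $P_k-P_{k-1}$, with $P_{-1}=0$, and put $x_j=\mathbb E[h_jX]$. Since $\mathbb EY_k(t)^2\to0$, Parseval's identity gives the expansion of $\Gamma$. As $j\le2^{k+2}$ on $I_k$,
$$\sum_{k>m}\sum_{j\in I_k}\sqrt j\,x_j(t)^2\le\sum_{k>m}2^{k/2+1}\,\mathbb EY_{k-1}(t)^2=O(1/\omega_m)$$
uniformly in $t$. ■

### 3.3 Three counterexamples

**Proposition 7** *(i) There is a Gaussian $X$ in $C[0,1]$ which satisfies (a), (b) and (c), but not (d).*

*(ii) Let $B=\ell^p$ with $1<p<2$, or $B=c_0(\ell^2)$. There is a Gaussian $X$ in $B$ such that $(T\otimes T)S_n$ satisfies the trace class CLT for every bounded $T$ from $B$ to a Hilbert space, while $\sup_n\mathbb E\|S_n\|_\wedge=\infty$.*

**Proof.** (i) Let $\varphi_j$ be tent functions of height one, with disjoint supports and peaks $t_j$. The series $X=\sum_jj^{-1/4}g_j\varphi_j$ converges uniformly almost surely, and Proposition 6 gives (b). If $\mu$ is uniform on $t_1,\dots,t_{2m}$, then $\sum_{j>m}\sqrt j\,\lambda_j(\mu)=1/2$. So (e) fails.

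(ii) If $X=\sum_jg_jx_j$, summation by parts gives $\sum_j\sqrt j\,\lambda_j(T)\le\sum_j\sqrt j\,|Tx_j|^2$. By Theorem 5 in Hilbert space, the CLT holds for the image under $T$ whenever the last sum is finite.

*The space $\ell^p$.* Constants may depend on $p$. Choose $\beta$ with $\max(2/p,3/2)<\beta<1+1/p$, and let $X=(j^{-\beta/2}g_j)_{j\ge1}$. Then $X\in\ell^p$, and the above sum is finite for every $T$.

A diagonal contraction maps $X$ to $d^{-\beta/2}(g_1,\dots,g_d)$. Therefore $\liminf_n\mathbb E\|S_n\|_\wedge\ge d^{-\beta}\,\mathbb E\|G\|_\wedge$, where $G=((g_{ij}+g_{ji})/\sqrt2)_{i,j\le d}$. Let $\|G\|_*$ be the norm of $G$ as a bilinear form on $\ell^p$. Chevet's inequality gives $\mathbb E\|G\|_*\le Cd^{1-1/p}$. Since $\operatorname{tr}G^2\le\|G\|_\wedge\|G\|_*$ and $\mathbb E(\operatorname{tr}G^2)^{1/2}\ge cd$, Cauchy–Schwarz yields $\mathbb E\|G\|_\wedge\ge cd^{1+1/p}$. Now let $d\to\infty$.

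*The space $c_0(\ell^2)$.* For $r=2^k$ and $d=r^2$, let $(O_a)$ be a finite $1/2$-net, in operator norm, of the set of contractions from $\mathbb R^d$ to $\mathbb R^r$. Put $X^k=d^{-9/16}(O_a\xi_k)_a$, where $\xi_k$ is standard Gaussian in $\mathbb R^d$. Take these blocks independent and place them on disjoint coordinates. Since $\mathbb E\|X^k\|\le d^{-1/16}$, the series $X=\sum_kX^k$ converges in $B$.

By the Grothendieck–Krivine inequality (Lindenstrauss and Tzafriri (1979), Theorem 1.f.14), every contraction $T$ satisfies
$$\mathbb E|TX^k|^2\le C\max_a\mathbb E|X^k_a|^2\le Cd^{-9/8}r .$$
The first $k$ blocks involve at most $2d$ Gaussian variables. Hence $\sum_j\sqrt j\,|Tx_j|^2\le C\sum_k4^{-k/8}<\infty$.

Now take $n=r$. Some contraction into $\mathbb R^r$ is isometric on the span of $\xi_k^{(1)},\dots,\xi_k^{(n)}$. So some $O_a$ satisfies $|O_a\xi_k^{(i)}|\ge|\xi_k^{(i)}|/2$ for all $i\le n$. Testing $S_n$ against the bilinear form $\langle x_a,y_a\rangle$, which has norm one, gives
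$$\mathbb E\|S_n\|_\wedge\ge d^{-9/8}\sqrt r\,(d/4-r)\longrightarrow\infty.\qquad■$$

## 4 Application to random curves

### 4.1 Regular and stationary curves

**Proposition 8** *Let $X$ be fractional Brownian motion of index $\alpha\in(0,1)$, viewed in $C[0,1]$. The CLT holds in $\mathcal N$ if and only if $\alpha>1/4$. For $n\ge2$, with constants depending on $\alpha$,*
$$\mathbb E\sup_\mu\|\Gamma_n-\Gamma\|_{1,\mu}\asymp\begin{cases}n^{-1/2}&\text{if }\alpha>1/4,\\ n^{-1/2}\log n&\text{if }\alpha=1/4,\\ n^{-2\alpha}&\text{if }\alpha<1/4.\end{cases}$$

**Proof.** Approximating $X$ by a step function on $m$ equal intervals shows that $\tau_m(\mu)\le m^{-2\alpha}$ for every $\mu$. For Lebesgue measure, $\lambda_j\asymp j^{-2\alpha-1}$ (Bronski (2003)), so this order is attained. Apply (6) and Theorems 3 and 5. ■

For comparison, the condition $\sum_j\sqrt{\lambda_j}<\infty$ in the single space $L^2[0,1]$ requires $\alpha>1/2$, and so excludes Brownian motion.

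**Proposition 9** *Let $K$ be a compact metrizable group with Haar probability $\mu_0$. Assume $\mathcal S$ in $C(K)$, and $\Gamma(\gamma s,\gamma t)=\Gamma(s,t)$ for all $\gamma,s,t\in K$. Then the CLT in $\mathcal N$, the trace class CLT in $L^2(\mu_0)$, and the condition $\sum_j\sqrt j\,\lambda_j(\mu_0)<\infty$ are equivalent.*

**Proof.** Translating $\mu$ does not change the eigenvalues. So for every projection $P$ of rank at most $m$ on $\mathcal X$ and every $\gamma \in K$,
$$\tau_m(\mu)\le\int\|(I-P)X(\gamma t)\|_2^2\,d\mu(t).$$
Integrating in $\gamma$ and minimizing in $P$ gives $\tau_m(\mu)\le\tau_m(\mu_0)$. By (6), the third condition implies (e), hence the first. The first implies the second, and the second implies the third by Lemma 2. ■

### 4.2 Grids chosen from the data

If $\mu$ is uniform on $t_1,\dots,t_N$, then $\|A\|_{1,\mu}$ is the trace norm of the matrix $N^{-1}(A(t_i,t_j))$. Under $\mathcal S$ and (b), Theorem 5 thus gives the rate $n^{-1/2}$ simultaneously for the discretized covariance matrices on all finite grids. Under (e) we also get the limit law.

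**Proposition 10** *Assume $\mathcal S$ and (e) in case (C), and let $G$ be the Gaussian limit of $S_n$. Let $\mu_n$ be random probability measures, depending in any way on the sample, which converge weakly in probability to a fixed $\mu$. Then $\|S_n\|_{1,\mu_n}$ converges in law to $\|G\|_{1,\mu}$.*

**Proof.** The map $A\mapsto\|A\|_{1,\mu}$ is 1-Lipschitz on $\mathcal N$ for every $\mu$. For a finite sum $A=\sum_iy_i\otimes y_i'$, we have $\|A\|_{1,\mu}=\|M_\mu^{1/2}(M'_\mu)^{1/2}\|_1$, where $M_\mu$ and $M'_\mu$ are the Gram matrices of $(y_i)$ and $(y_i')$ in $L^2(\mu)$. This is a weakly continuous function of $\mu$. By density, $(A,\mu)\mapsto\|A\|_{1,\mu}$ is jointly continuous. Since $(S_n,\mu_n)$ converges in law to $(G,\mu)$, the result follows. ■
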